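# Universal Landscapes of the Distributed LQ Regulator: CLS-Completeness and Cryptographic Hardness under Gradient Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimization of linear output-feedback policies for finite-horizon Linear Quadratic (LQ) control when the sparsity constraint is not Quadratically Invariant (QI). Our main tool is a universality theorem. Every smooth, polynomial-time computable function on a cube is reproduced, up to scaling and an exponentially small error, by the partially minimized cost of a polynomially conditioned LQ problem with horizon two. We draw two consequences. First, computing a stationary policy, with a gain bound and a tolerance given in binary, is complete for the class CLS. Second, suppose that sub-exponentially secure indistinguishability obfuscation and injective one-way functions exist. Then no polynomial-time algorithm finds a policy within additive cost one of the optimum, even if the model is known and polynomially conditioned, and the cost has a unique stationary point and is globally gradient dominated with some positive constant. Under this assumption, the qualitative landscape properties of QI problems do not suffice for tractability.

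## 1. Introduction

Policy search is attractive in distributed control because it appears to avoid the hard optimization problems of model-based design. Furieri, Zheng and Kamgarpour (2020) gave this idea a rigorous basis in finite horizon. They proved that the cost of a QI problem has compact sublevel sets, a unique stationary point, and a gradient dominance constant on each sublevel set. They then bounded the sample complexity of a zeroth-order method using these properties alone. Some non-QI problems share them, and Furieri and Kamgarpour (2020) proposed unique stationarity as a route to global optimality beyond QI.

Two questions remain. Can one at least compute a stationary policy efficiently for an arbitrary information structure? And if a problem has all the landscape properties of a QI problem, can one compute its optimal policy efficiently? The convergence bounds do not settle the second question, because they depend on a gradient dominance constant that may be very small. For a QI problem with known model this is harmless, since a change of variables reduces the design to linear algebra. One may hope that every gradient dominated problem admits a similar remedy.

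**Our contributions** We give conditional negative answers to both questions. Our instances have horizon two and polynomially bounded condition numbers. They become QI as soon as one scalar measurement is shared.

1. *Universality (Theorem 3).* These instances reproduce any efficiently computable smooth landscape, up to scaling and a small $C^2$ error. The auxiliary gains add no stationary points.
2. *Stationary policies (Theorem 4).* Computing a stationary policy, with a gain bound and a binary tolerance, is CLS-complete. Locating a stationary policy to within $1/100$ in each gain is already CLS-hard.
3. *Gradient dominated problems (Theorem 5).* Finding a near-optimal policy for a globally gradient dominated instance is at least as hard as the Sink-of-Verifiable-Line problem. That problem is intractable under the cryptographic assumptions in the abstract.

The results also hold for static structured gains in infinite horizon (Corollary 7).

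**Related work** QI was introduced by Rotkowitz and Lall (2006). Lessard and Lall (2016) showed that it is necessary for convexity of the set of Youla parameters. Benign landscapes are known for centralized state feedback (Fazel et al., 2018) and, recently, for full-order LQG control (Zheng and Tang, 2026). Structured stabilizing gains can form exponentially many connected components (Feng and Lavaei, 2019). The hardness results of Papadimitriou and Tsitsiklis (1986), Blondel and Tsitsiklis (1997) and Ahmadi et al. (2026) concern global optimality or feasibility. They do not address stationary points or instances promised to have a benign landscape.

The class CLS (Daskalakis and Papadimitriou, 2011) equals PPAD $\cap$ PLS and captures gradient descent on bounded domains (Fearnley et al., 2022). Completeness is known for polynomials of degree five (Babichenko and Rubinstein, 2021) and for box-constrained quadratic programs (Fearnley et al., 2024). We reduce from the latter problem and borrow its use of geometrically decreasing gate penalties. Hubáček and Yogev (2017), building on Bitansky et al. (2015), embedded verifiable lines into continuous local search, and our valley in Appendix D follows their idea.

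These constructions use general circuits or hard constraints. An LQ cost is an unconstrained polynomial in which every gain is penalized. Our task is to carry out the simulation within that class, with polynomial conditioning, with control of all stationary points, and with a gap in the optimal value.

## 2. Background and Problem Statement

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\Omega_n=[-1,1]^n$. The norm $\|f\|_{C^k(X)}$ is the largest modulus on $X$ of a partial derivative of order at most $k$. We put $s_+=\max(s,0)$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

### 2.1 The distributed LQ problem

Consider
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t .$$
The variables $x_0,w_t,v_t$ are independent, bounded and centered, with covariances $\Sigma_0,\Sigma_w,\Sigma_v\succ0$. The stacked inputs and outputs satisfy $\mathbf u=\mathbf K\mathbf y$, where $\mathbf K$ lies in a causal sparsity subspace $\mathcal K$. Let $z$ collect the free entries of $\mathbf K$. The cost is
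$$J(z)=\mathbb E\Big[\sum_{t=0}^{N}y_t^{\mathsf T}M_ty_t+\sum_{t=0}^{N-1}u_t^{\mathsf T}R_tu_t\Big],\qquad M_t,R_t\succ0,$$
and $J^\star$ is its minimum. The cost is *globally gradient dominated* if, for some $\mu_J>0$,
$$\mu_J\,(J(z)-J^\star)\le|\nabla J(z)|^2\quad\text{for all }z. \tag{1}$$

All data are rational. The *condition number* $\kappa$ of an instance is the largest of the dimensions, the norms of $A_t,B_t,C_t$, and the norms of $M_t,R_t,\Sigma_0,\Sigma_w,\Sigma_v$ and their inverses. A construction is *polynomially conditioned* if $\kappa$ is bounded by a polynomial in the length of its input.

Let $\mathbf G$ be the open-loop map from $\mathbf u$ to $\mathbf y$. The problem is QI if $\mathbf{KGK}\in\mathcal K$ for all $\mathbf K\in\mathcal K$. In that case $\mathbf K(I-\mathbf{GK})^{-1}$ ranges over $\mathcal K$, and $J$ is a strongly convex quadratic in this variable (Furieri, Zheng and Kamgarpour, 2020). The exact optimum can then be computed in polynomial time. Every problem with $N=1$ is QI.

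### 2.2 Broadcast instances

A *broadcast instance* has $N=2$ and policies of the form
$$u_{0,i}=a_i\,y_{0,1}\quad(i\le d),\qquad u_{0,i}=0\quad(i>d),\qquad u_{1,j}=b_j\,y_{1,j}.$$
Thus $z=(a,b)$. The matrix $\mathbf{KGK}$ is supported on the entries that map $y_{0,1}$ to $u_1$. Allowing $u_1$ to read the scalar $y_{0,1}$ therefore makes the problem QI.

**Lemma 1.** *Let $\ell_j(a)=h_j^{\mathsf T}a+c_j$ and $\alpha_j,\beta_j$, for $j\le m$, have rational parameters of modulus at most $W$. After appending some terms with $\alpha_j=\beta_j=0$, one can construct in polynomial time a broadcast instance with $\kappa\le\mathrm{poly}(d,m,W)$ and*
$$J(a,b)=\mathrm{const}+|a|^2+\sum_j\Big[(1+\ell_j(a)^2)\,b_j^2-2b_j\big(\alpha_j\ell_j(a)+\beta_j\big)\Big]. \tag{2}$$

Minimizing (2) over $b$ gives the *reduced cost*
$$\Phi(a)=\mathrm{const}+|a|^2-\sum_j\frac{(\alpha_j\ell_j(a)+\beta_j)^2}{1+\ell_j(a)^2}. \tag{3}$$
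Each second-stage controller thus acts as one neuron of a shallow network in $a$.

**Lemma 2.** *If a cost of the form (2) has a positive definite Hessian at every stationary point, then it has exactly one stationary point and is globally gradient dominated.*

Both lemmas are proved in Appendix A.

## 3. Universality of the Landscape beyond QI

Consider $C^3$ functions $\varphi_{\mathcal I}:\Omega_n\to\mathbb R$ indexed by a set of binary strings $\mathcal I$. We call this family *efficient* if two conditions hold:

- The dimension $n$ and $\log\|\varphi_{\mathcal I}\|_{C^3(\Omega_n)}$ are at most polynomial in the length of $\mathcal I$.
- Given $\mathcal I$, one can compute $n$ and evaluate $\varphi_{\mathcal I}$ and its first two derivatives at rational points, in time polynomial in the input length and the number of requested digits.

**Theorem 3.** *Fix an efficient family. Given $\mathcal I$ and a rational $\epsilon\in(0,1)$ in binary, one can construct in polynomial time a polynomially conditioned broadcast instance whose gains split as $z=(\xi,z')$, with $\xi\in\mathbb R^n$, such that the following hold.*

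1. *Every stationary point of $J$ has $\xi$ in the interior of $\Omega_n$.*
2. *For each $\xi\in\Omega_n$, the function $J(\xi,\cdot)$ has exactly one stationary point. It is the minimizer, and its Hessian is positive definite.*
3. *On $\Omega_n$, the function $\Psi(\xi)=\min_{z'}J(\xi,z')$ has the form*
$$\Psi(\xi)=\mathrm{const}+\lambda_0\,\tilde\varphi(\xi)+\sum_i\omega(\xi_i),\qquad \|\tilde\varphi-\varphi_{\mathcal I}\|_{C^2(\Omega_n)}\le\epsilon .$$
*Here $\lambda_0>0$, $\omega\ge0$, $s\,\omega'(s)\ge0$, and $\|\omega\|_{C^2([-1/2,1/2])}\le\lambda_0\epsilon$.*

The proof is in Appendix B. By statements 1 and 2, the map $z\mapsto\xi$ is a bijection between the stationary points of $J$ and those of $\Psi$ in $\Omega_n$. At such a point $\nabla^2\Psi$ is a Schur complement of $\nabla^2J$, so the numbers of negative and zero eigenvalues are preserved. The term $\omega$ is a confining wall that is negligible on $\frac12\Omega_n$. The scale $\lambda_0$ is exponentially small in general.

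## 4. The Complexity of Learning a Distributed Policy

### 4.1 Stationary policies

The problem Stationary-LQ takes an instance of Section 2.1 and rationals $B,\eta>0$ in binary. It asks for $z$ with $|z|_\infty\le B$ such that, for every $i$,
$$\partial_iJ(z)\le\eta\ \text{ unless } z_i=-B,\qquad \partial_iJ(z)\ge-\eta\ \text{ unless } z_i=B .$$
These are the approximate first-order conditions sought by projected policy gradient.

**Theorem 4.** *Stationary-LQ is CLS-complete, already for polynomially conditioned broadcast instances. For such instances it is also CLS-hard to find a policy whose gains are all within $1/100$ of those of some stationary point of the unconstrained cost $J$.*

The proof is in Appendix C. The cost (2) is convex in $a$ and in $b$ separately. Its stationary points are therefore exactly the linear policies that cannot be improved by changing the gains of one stage alone. Theorem 4 applies to this person-by-person notion of optimality as well.

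### 4.2 Gradient dominated problems

A *reversible verifiable line* consists of an integer $T$ in binary and Boolean circuits $\mathsf{Next},\mathsf{Prev},\mathsf{Test}$. It is promised that there are strings $\sigma_0=0^n,\sigma_1,\dots,\sigma_T\in\{0,1\}^n$ such that, for all indices in range,
$$\mathsf{Next}(i,\sigma_i)=\sigma_{i+1},\qquad \mathsf{Prev}(i,\sigma_i)=\sigma_{i-1},\qquad \mathsf{Test}(i,\sigma)=1\iff\sigma=\sigma_i .$$
The task is to find $\sigma_T$. Without $\mathsf{Prev}$, this is the Sink-of-Verifiable-Line problem (SVL). Bitansky et al. (2015) proved that no probabilistic polynomial-time algorithm solves SVL if sub-exponentially secure indistinguishability obfuscation and injective one-way functions exist.

**Theorem 5.** *From a reversible verifiable line one can construct in polynomial time a polynomially conditioned broadcast instance with the following properties.*

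1. *The cost has compact sublevel sets and a unique stationary point, where its Hessian is positive definite.*
2. *The cost is globally gradient dominated.*
3. *If $J(z)\le J^\star+1$, then comparing $n$ designated gains with $1/8$ yields $\sigma_T$.*

The proof is in Appendix D. It combines two scales. On a coarse scale, the reduced cost has a hole of inverse-polynomial depth at a certificate for $\sigma_T$ and is almost flat around it. On a fine scale, the construction behind Theorem 3 adds a valley that removes every stationary point outside the hole.

**Corollary 6.** *Suppose that no probabilistic polynomial-time algorithm solves SVL. Then no algorithm running in time polynomial in the instance length, $\kappa$ and $1/\epsilon$ returns an $\epsilon$-optimal policy with probability at least $2/3$ on all globally gradient dominated broadcast instances. This holds whether the algorithm receives the model, rollouts, or both.*

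*Proof.* SVL reduces to its reversible version by the pebbling strategy of Bennett (1989), as in Bitansky et al. (2015). We recall the argument. Repeat the last string so that $T=2^k$. The strategy uses $k+1$ initially empty registers and $3^k$ moves, and it ends with $\sigma_T$ in a register. Each move adds $\mathsf{Next}(i,\sigma_i)$ modulo two to one register, where $\sigma_i$ is held in another register or $i=0$. Each move is thus its own inverse. The schedule is computable in polynomial time from the move number, so $\mathsf{Test}$ can verify all registers. The configurations form a reversible verifiable line.

Now apply Theorem 5 and take $\epsilon=1$. The covariances in Lemma 1 are diagonal with entries at most one, so rollouts can be simulated with noise entries in $\{-1,0,1\}$. ∎

Corollary 6 is consistent with the bound of Furieri, Zheng and Kamgarpour (2020), which grows with the inverse of the gradient dominance constant. We claim no inverse-polynomial lower bound on $\mu_J$. The corollary says that, beyond QI, no choice of algorithm or parametrization removes the need for such quantitative information.

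The obstruction is computational. The cost (2) is a quartic with polynomially bounded coefficients and minimizer. Polynomially many rollouts therefore determine it, by interpolation, well enough to identify a near-optimal policy.

**Corollary 7.** *The constructions in Theorems 3–5 can also be realized as time-invariant, infinite-horizon, average-cost LQ problems with a static sparse output-feedback gain, in which every admissible gain is stabilizing.*

*Proof.* Use the state $(x^0,x^1,x^2)$. Let $x^0_{t+1}$ be fresh noise with covariance $\Sigma_0$, and set
$$x^{i+1}_{t+1}=A_ix^i_t+B_iu^i_t+w^i_t,\qquad y^i_t=C_ix^i_t+v^i_t .$$
Let $u^0$ and $u^1$ apply the two broadcast gains to $y^0$ and $y^1$, and use the weights $M_i,R_i$ block-diagonally. The closed-loop matrix is nilpotent. From time three onward, the expected stage cost equals $J(z)$. ∎

## 5. Conclusions

Withholding one scalar measurement from the second stage of a QI problem is enough to produce arbitrary computable landscapes. Stationary policies are then as hard to compute as any problem in CLS. Under cryptographic assumptions, near-optimal policies remain hard to compute when the landscape has all the qualitative properties known under QI.

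These are worst-case results about linear policies. They indicate that efficient learning beyond QI must rest on quantitative estimates or on further structure. It remains open to identify natural non-QI architectures with an inverse-polynomial gradient dominance constant.

## Appendix A. Properties of the broadcast cost

### A.1 Proof of Lemma 1

For each term, append one with parameters $(h_j,-c_j)$ and $\alpha=\beta=0$. Then $\sum_jc_jh_j=0$. Append zero terms until $m\ge d$. Let $H$ be the $m\times m$ matrix with rows $h_j^{\mathsf T}$, padded with zeros. Define
$$\nu=\frac1{8(1+\max_jc_j^2)},\qquad \nu'=\frac{\nu}{1-\nu},\qquad s_j=1-2\nu-c_j^2\nu'\in[\tfrac34,1],\qquad \beta_j'=\frac{\beta_j-\alpha_jc_j\nu'}{s_j}.$$

The state is $x_t=(x_t',x_t'')\in\mathbb R^m\times\mathbb R^m$. Take
$$\Sigma_0=\mathrm{blkdg}\big(\mathrm{diag}(s_j),(1-\nu)I\big),\qquad \Sigma_w=\nu I,\qquad \Sigma_v=\nu I,\qquad C_0=[0\ \ I],\qquad C_1=C_2=[I\ \ 0].$$
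With $\zeta=x''_{0,1}/(1-\nu)$, the dynamics are
$$x_1'=x_0'+c\,\zeta+Hu_0+w_0',\qquad x_1''=\alpha\,\zeta+\mathrm{diag}(\beta')x_0'+w_0'',$$
$$x_2'=u_1-2x_1''+w_1',\qquad x_2''=w_1''.$$
We have $\mathbb E y_{0,1}^2=\mathbb E[\zeta y_{0,1}]=1$ and $\mathbb E\zeta^2=1+\nu'$. Hence
$$\mathbb E\,y_{1,j}^2=1+\ell_j(a)^2,\qquad \mathbb E[y_{1,j}x''_{1,j}]=\alpha_j\ell_j(a)+\beta_j .$$

Set $\tau=1/(2+2\|H\|_F^2)$ and choose
$$M_0=I,\qquad M_1=\tau I,\qquad R_0=I-\tau H^{\mathsf T}H,\qquad M_2=R_1=I/2 .$$
The terms with $R_0$ and $M_1$ sum to $|a|^2$ plus a constant, because $\sum_jc_jh_j=0$. The terms with $R_1$ and $M_2$ sum to $\mathbb E[|u_1|^2-2u_1^{\mathsf T}x_1'']$ plus a constant. This gives (2). The bound on $\kappa$ follows from the formulas. ∎

### A.2 Proof of Lemma 2

Put $\bar b_j(a)=(\alpha_j\ell_j+\beta_j)/(1+\ell_j^2)$ and $e_j=b_j-\bar b_j(a)$. Then $J=\Phi(a)+\sum_j(1+\ell_j^2)e_j^2$, and
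$$\partial_{b_j}J=2(1+\ell_j^2)e_j,\qquad \nabla_aJ=\nabla\Phi+\sum_j\big(2\ell_je_j^2\,h_j-\partial_{b_j}J\;\nabla\bar b_j\big). \tag{4}$$
The functions $\bar b_j$ and $\Phi-|a|^2$ are bounded, as are their gradients. In particular $J$ is coercive.

By hypothesis, all stationary points are isolated local minima. Every gradient-flow trajectory converges to one of them, and their basins are open and disjoint. By connectedness there is exactly one.

For (1), let $C$ depend on the instance. Since $\ell_jh_j^{\mathsf T}a=\ell_j(\ell_j-c_j)\ge-c_j^2/4$, formula (4) gives
$$a^{\mathsf T}\nabla_aJ\ge2|a|^2-C|a|-C|\nabla J|^2-C|a||\nabla J| .$$
Hence $|a|^2\le C(1+|\nabla J|^2)$, and therefore $J-J^\star\le C(1+|\nabla J|^2)$. This proves (1) where $J-J^\star\ge2C$.

On the remaining compact set, the ratio $|\nabla J|^2/(J-J^\star)$ is continuous and positive away from the minimizer. It is bounded away from zero near the minimizer, because the Hessian there is positive definite. ∎

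### A.3 Realizing polynomials

For $0\le i<2k$, let $r_{i,k}(s)=s^i/(1+s^{2k})$. Differentiation gives $|r_{i,k}'|\le i+2k$ on $\mathbb R$. The wall is
$$\omega(s)=s^2-r_{2,k}(s)=s^2\,\frac{s^{2k}}{1+s^{2k}} .$$
It is even, nonnegative and increasing on $[0,\infty)$, and $\omega'(s)\ge1$ for $s\ge1$.

Call a function *coarse* if it has the form $P=P_0+\gamma\,r_{0,k_0}\circ\ell$, where $P_0$ is a polynomial of degree at most eight, $\ell$ is affine, and all data are rational. Its *weight* is the number of variables, plus $k_0+|\gamma|$, plus the moduli of all coefficients of $P_0$ and $\ell$.

**Lemma 8.** *Given a coarse $P$ on $\mathbb R^d$ of weight $W$ and a rational $\eta\in(0,1)$, one can construct in time polynomial in the input length and $W$ an instance of the form (2) with*
$$\Phi(a)=\mathrm{const}+\sum_i\omega(a_i)+\lambda\tilde P(a),$$
*where*
$$\|\tilde P-P\|_{C^2(\Omega_d)}\le\eta/2,\qquad \sup_{\mathbb R^d}\lambda|\partial_i\tilde P|\le1/4,\qquad \|\omega\|_{C^2([-1/2,1/2])}\le\lambda\eta .$$
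*Both $\kappa$ and $1/\lambda$ are at most polynomial in $W$ and $\log(1/\eta)$.*

*Proof.* We first write $\gamma r_{i,k}$ as a sum of neurons. Its poles $\zeta$ are the roots of $s^{2k}=-1$. They are simple and satisfy $|\mathrm{Im}\,\zeta|\ge1/k$, and the residues have modulus $|\gamma|/(2k)$. A conjugate pair contributes
$$\frac{p\ell+q}{1+\ell^2},\qquad \ell=\frac{s-\mathrm{Re}\,\zeta}{|\mathrm{Im}\,\zeta|},\qquad |p|,|q|\le|\gamma| .$$
Choose real $\alpha,\beta$ with $(\alpha-\mathrm i\beta)^2=q+\mathrm ip$. The contribution then equals $\alpha^2-(\alpha\ell+\beta)^2/(1+\ell^2)$. Up to a constant, $\gamma r_{i,k}$ is therefore a sum of $k$ terms as in (3), with polynomially bounded parameters.

The slope of $\ell$ is at least one, and the $\ell$-derivatives of a neuron decay at least like $1/(1+\ell^2)$. A neuron is thus a locally Lipschitz function of its four parameters with values in $C^2(\mathbb R)$, with a polynomial Lipschitz constant. Rounding the parameters to polynomially many digits gives an exponentially small error in $C^2(\mathbb R)$. We round in the variable $s$, before substituting any affine function of $a$.

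Next, apply the polarization identity
$$a_{i_1}\cdots a_{i_e}=\frac1{2^ee!}\sum_{\varsigma\in\{\pm1\}^e}\varsigma_1\cdots\varsigma_e\Big(\sum_t\varsigma_ta_{i_t}\Big)^e .$$
It gives $P_0=\mathrm{const}+\sum_t\gamma_t\ell_t^{e_t}$, where $e_t\le8$ and $\sum_t|\gamma_t|\le CW$. Each $\ell_t$ is a linear form whose coefficients have total modulus at most $1/2$.

Replace each $\ell_t^{e_t}$ by $r_{e_t,k}(\ell_t)$, with $k\ge5$. This turns $P$ into a function $\hat P$ with
$$\|\hat P-P\|_{C^2(\Omega_d)}\le CWk^24^{-k},\qquad \sup_{\mathbb R^d}|\partial_i\hat P|\le CkW^3 .$$
Also $\|\omega\|_{C^2([-1/2,1/2])}\le Ck^24^{-k}$. Take $\lambda=1/(8CkW^3)$, and let $k$ be a sufficiently large multiple of $\log(2W/\eta)$.

Finally, use Lemma 1 to realize the rounded neurons of $\lambda\hat P(a)-\sum_ir_{2,k}(a_i)$, and absorb the rounding errors into $\tilde P$. ∎

## Appendix B. Proof of Theorem 3

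A number is *moderate* if it is at most $2^{\mathrm{poly}}$, where the polynomial is in the input length and depends only on the family. We write $\mathsf M$ for a moderate bound that may grow from line to line. It never depends on parameters that are still to be chosen. A parameter chosen "sufficiently small" is the inverse of a moderate number, so it has polynomially many digits.

### B.1 From an algorithm to an arithmetic circuit

A circuit is *tame* if it has polynomial description length and all its gate values are moderate on $\Omega_n$. Arithmetic gates are sums, products and rational constants. An *extended* circuit may also use the gate $s\mapsto s_+^8$.

The gates of a tame extended circuit have moderate $C^3$ norms. Indeed, each gate multiplies the bound on derivatives of order $j$ by a moderate factor and adds a polynomial in the bounds of lower order. The claim follows by induction on $j$.

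**Lemma 9.** *One can compute in polynomial time a tame arithmetic circuit whose output $F$ satisfies $\|F-\varphi_{\mathcal I}\|_{C^2(\Omega_n)}\le\epsilon/2$.*

*Proof.* We glue local Taylor polynomials, as is common in network approximation (Yarotsky, 2017). A Boolean circuit supplies their coefficients.

*Step 1: an extended circuit.* Let
$$\theta(s)=\frac1{8!}\sum_{i=0}^8(-1)^i\binom8i(8s-i)_+^8 .$$
This is the distribution function of the mean of eight independent uniform variables on $[0,1]$. It increases from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$.

Put $h=2^{-p}$ and $\nu=1/(4n+4)$. Fix a shift $i\in\{0,\dots,n\}$. For each coordinate $l$, start with $r=(\xi_l+1)/h+i/(n+1)$. For $j=p+1,\dots,0$, set $s=(r-2^j)/\nu$ and do the following:

- record the bit $\theta(s)$;
- record the factor $\theta(s-1)+\theta(-s-1)$;
- replace $r$ by $r-2^j\theta(s)$.

Let $\chi_i(\xi)\in[0,1]$ be the product of all recorded factors.

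Where $\chi_i\neq0$, every comparison has $|s|>1$. The bits are then exact and locally constant, and they identify a grid cell of side $h$ that contains $\xi$. If all initial values of $r$ are at distance at least $2\nu$ from the integers, then $\chi_i=1$. Each coordinate violates this condition for at most one shift. Hence at every point some $\chi_i$ equals one, and the functions $\rho_i=\chi_i\prod_{i'<i}(1-\chi_{i'})$ sum to one.

Feed the bits to a Boolean circuit that does two things. It selects a dyadic point of $\Omega_n$ within $2h$ of $\xi$ in each coordinate. It then evaluates $\varphi_{\mathcal I}$ and its first two derivatives there, to accuracy $h^3$. Implement each NAND gate as $1-st$, so that all wires remain in $[0,1]$ even when the bits are inexact. Let $T_i(\xi)$ be the quadratic Taylor polynomial formed from these outputs. Then $F_0=\sum_i\rho_iT_i$ is computed by a tame extended circuit.

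On $\{\chi_i\ne0\}$, the derivatives of order $j\le2$ of $T_i-\varphi_{\mathcal I}$ are at most $Cn^3(1+\|\varphi_{\mathcal I}\|_{C^3})h^{3-j}$. On the same set, those of $\chi_i$ are at most $(\mathrm{poly}(n,p)/h)^j$. These bounds extend by continuity to the closure of the set, outside which $\chi_i$ vanishes identically. Applying Leibniz' rule to $F_0-\varphi_{\mathcal I}=\sum_i\rho_i(T_i-\varphi_{\mathcal I})$ gives
$$\|F_0-\varphi_{\mathcal I}\|_{C^2}\le\mathrm{poly}(n,p)\,(1+\|\varphi_{\mathcal I}\|_{C^3})\,2^{-p}.$$
This is at most $\epsilon/4$ for a polynomially large $p$.

*Step 2: removing the gates $s_+^8$.* For $s\in[-1,1]$, run the Newton–Schulz iteration $s_0=s$, $s_{j+1}=(3s_j-s_j^3)/2$. It preserves signs and the interval, and
$$1-s_{j+1}^2=(1-s_j^2)^2(1-s_j^2/4).$$
Thus $1-|s_j|\le\exp(-2^js^2)$. The error $E_j(s)=s^8(1+s_j)/2-s_+^8$ therefore satisfies $\|E_j\|_{C^0}\le C16^{-j}$.

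The chain rule gives $|d^is_j/ds^i|\le C(3/2)^{ij}$ for $i\le3$, so $\|E_j\|_{C^3}\le C(27/8)^j$. By the Landau–Kolmogorov inequality,
$$\|E_j\|_{C^2}\le C\|E_j\|_{C^0}^{1/3}\|E_j\|_{C^3}^{2/3}\le C\,(0.9)^j .$$

By homogeneity we obtain the same approximation on any interval of moderate length. Use it to replace every extended gate, on an interval that exceeds the range of that gate's input by one. As long as the $C^2$ errors stay below one, each original gate amplifies them by a moderate factor. The total amplification is moderate and independent of $j$. A polynomially large $j$ gives a total error of at most $\epsilon/4$, and the circuit remains tame. ∎

### B.2 From a circuit to an LQ cost

Call $\xi\in\Omega_n$ *$\epsilon$-balanced* for $\varphi$ if, for all $i$,
$$\xi_i\ge-\tfrac12\ \Rightarrow\ \partial_i\varphi(\xi)\le\epsilon,\qquad \xi_i\le\tfrac12\ \Rightarrow\ \partial_i\varphi(\xi)\ge-\epsilon .$$
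By the sign and size of $\omega'$, every stationary point of the function $\Psi$ in Theorem 3 is $2\epsilon$-balanced for $\varphi_{\mathcal I}$. Theorem 3 is the case $U=0$ of the next result.

**Proposition 10.** *From $\mathcal I$ and $\epsilon$ one can compute in polynomial time a number $\mu\in(0,\epsilon]$ with the following property. For each coarse $U$ on $\mathbb R^n$, one can construct an instance of the form (2) that satisfies statements 1 and 2 of Theorem 3 and*
$$\Psi=\mathrm{const}+\lambda\,(U+\mu\tilde\varphi)+\sum_i\omega(\xi_i)\quad\text{on }\Omega_n, \tag{5}$$
*with the bounds of statement 3 for $\lambda_0=\lambda\mu$. The running time, $\kappa$ and $1/\lambda$ are polynomial in the input length and the weight of $U$. Moreover:*

*(a) Clipping the entries of $\xi\in\mathbb R^n$ to $[-1,1]$ does not increase $\Psi$.*

*(b) If $U=0$, one can compute $\eta'>0$ such that $|\nabla J(z)|_\infty\le\eta'$ implies that $\xi$ is $2\epsilon$-balanced for $\varphi_{\mathcal I}$.*

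*Proof.* Divide all gate values in Lemma 9 by a moderate number $\Gamma\ge1$. The circuit becomes
$$\bar g_j(\xi)=q_j(\xi,\bar g_1,\dots,\bar g_{j-1}),\qquad j=1,\dots,L .$$
Each $q_j$ has degree at most two and moderate coefficients. On $\Omega_n$ we have $|\bar g_j|\le1/4$ and $F=\Gamma\bar g_L$.

For free variables $g\in\mathbb R^L$, put $e_j=g_j-q_j(\xi,g_1,\dots,g_{j-1})$. The map $(\xi,g)\mapsto(\xi,e)$ is a triangular polynomial bijection. There is a sufficiently small $\rho\le1/8$ such that, for $\xi\in\Omega_n$,
$$|e_i|\le\rho\ \text{ for all } i<j\quad\Longrightarrow\quad|q_j|\le3/8. \tag{6}$$
On $X=\Omega_n\times[-\rho,\rho]^L$ we therefore have $|g|_\infty\le1/2$. As a function of $(\xi,e)$, the vector $g$ has a moderate $C^3$ norm there.

For a sufficiently small $\delta$, chosen below independently of $U$, set
$$P(\xi,g)=U(\xi)+\sum_{j=1}^L\delta^je_j^2+\delta^{L+1}g_L,\qquad \mu=\delta^{L+1}/\Gamma,\qquad \eta=\delta^{L+2}.$$
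The coefficients of the quartic $P-U$ have total modulus at most one. Apply Lemma 8 to $P$ and $\eta$, with $a=(\xi,g)$ and $z'=(g,b)$. Concerning $\tilde P$, we use only the weaker bounds
$$\|\tilde P-P\|_{C^2(\Omega_{n+L})}\le\eta,\qquad \lambda|\partial_i\tilde P|\le1/2. \tag{7}$$
The second bound implies
$$\mathrm{sign}(a_i)\,\partial_i\Phi(a)\ge1/2\quad\text{whenever }|a_i|\ge1. \tag{8}$$
Together with (4), this proves statement 1 and (a).

*Localization.* Fix $\xi\in\Omega_n$ and suppose $\nabla_g\Phi=0$. By (8), $g\in\Omega_L$. The equation for $g_j$ gives
$$\big|2\delta^je_j+\omega'(g_j)/\lambda\big|\le\mathsf M\delta^{j+1}.$$
Assume inductively that $|e_i|\le\rho$ for $i<j$. If $|g_j|>1/2$, then $e_j$ and $\omega'(g_j)$ have the same sign, by (6). Otherwise $|\omega'(g_j)|/\lambda\le\eta$. In both cases $|e_j|\le\mathsf M\delta<\rho$. Thus $(\xi,e)\in X$.

*Uniqueness.* On $X$, apart from terms that depend only on $\xi$, the function $\Phi/\lambda$ equals
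$$\sum_j\delta^je_j^2+\delta^{L+1}E(\xi,e),\qquad \|E-g_L\|_{C^2(X)}\le\mathsf M\delta. \tag{9}$$
Here $E$ absorbs $\tilde P-P$ and the walls of the variables $g_j$. For small $\delta$, the Hessian of (9) in $e$ is at least $\delta^LI$. So there is at most one stationary point in $g$, and its Hessian is positive definite. A minimizer exists by (8). Since $J$ is strongly convex in $b$, statement 2 follows.

*The minimum value.* Write the minimum of (9) as $\delta^{L+1}f(\xi)$. It is attained at a point $e(\xi)$ with $|e(\xi)|\le\mathsf M\delta$, so $|f-E(\xi,e(\xi))|\le\mathsf M\delta$. To see this, note that stationarity gives $\delta^je_j^2=-\frac12\delta^{L+1}e_j\,\partial_{e_j}E$.

The implicit function theorem gives, at $(\xi,e(\xi))$,
$$\nabla f=E_\xi,\qquad \nabla^2f=E_{\xi\xi}-\delta^{L+1}E_{\xi e}\big(2\,\mathrm{diag}(\delta^j)+\delta^{L+1}E_{ee}\big)^{-1}E_{e\xi}.$$
The last term has norm at most $\mathsf M\delta$. By (9) and the $C^3$ bound on $g_L$, we obtain $\|f-\bar g_L\|_{C^2(\Omega_n)}\le\mathsf M\delta$. Put $\tilde\varphi=\Gamma f$ and choose $\delta$ with $\Gamma\mathsf M\delta\le\epsilon/2$. Then $\mu\le\epsilon$ and $\eta\le\mu\epsilon$, and (5) holds with the stated bounds.

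*Proof of (b).* By (4), $|\nabla J(z)|_\infty\le\eta'\le1$ implies $|\nabla\Phi(a)|\le\mathsf M\eta'$. Subtract from $\Phi$ the linear function with gradient $\nabla\Phi(a)$, so that $a$ becomes exactly stationary. For sufficiently small $\eta'$, the modified function still satisfies (7). The argument above applies to it, and so $\xi$ is $2\epsilon$-balanced. ∎

## Appendix C. Proof of Theorem 4

**Membership.** Fearnley et al. (2022) place in CLS the computation of approximate KKT points on a bounded polytope. Their result applies when the function and its Lipschitz gradient are given by arithmetic circuits of logarithmic multiplicative depth. Since $\mathbf{GK}$ is nilpotent,
$$(I-\mathbf{GK})^{-1}=\prod_{i=0}^{\lceil\log_2(N+1)\rceil}\big(I+(\mathbf{GK})^{2^i}\big).$$
Thus $J$ and $\nabla J$ have such circuits. Their Lipschitz constants on the box are moderate.

**Hardness.** Fearnley et al. (2024) prove that the following problem is CLS-complete. Given a rational quadratic polynomial $Q$ and $\epsilon_0\in(0,1)$ in binary, find $q\in[0,1]^n$ such that
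$$q_i>0\ \Rightarrow\ \partial_iQ(q)\le\epsilon_0,\qquad q_i<1\ \Rightarrow\ \partial_iQ(q)\ge-\epsilon_0 .$$
Let $D\ge1$ bound $|\nabla Q|_\infty$ and the sup-norm Lipschitz constant of $\nabla Q$ on $[-4,4]^n$. Put $\nu=\epsilon_0/(2D)$ and
$$\varphi_0(\xi)=Q(4\xi)+D\nu^{-3}\sum_i\big[(4\xi_i-1)_+^4+(-4\xi_i)_+^4\big].$$

If $4\xi_i\ge1+\nu$, then $\partial_i\varphi_0\ge12D$. If $4\xi_i\le-\nu$, then $\partial_i\varphi_0\le-12D$. Hence an $\epsilon_1$-balanced point with $\epsilon_1\le1$ satisfies $4\xi\in[-\nu,1+\nu]^n$, and therefore $|\nabla\varphi_0|_\infty\le\epsilon_1$.

Conversely, suppose $\xi\in\Omega_n$ and $|\nabla\varphi_0(\xi)|_\infty\le\epsilon_0$. Clipping $4\xi$ to $[0,1]^n$ changes $\nabla Q$ by at most $\epsilon_0/2$. The penalty derivatives have the required signs, so the clipped point solves the quadratic problem.

To make the solution readable at constant accuracy, choose a polynomially large $k$ such that moving $\xi$ by $2^{-k}$ in sup norm changes $\nabla\varphi_0$ by at most $\epsilon_0/2$. Let $Y(\xi)$ list $\frac14\cos(2^j\xi_i)$ and $\frac14\sin(2^j\xi_i)$ for all $i$ and $0\le j\le k$. The functions
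$$\varphi(\xi,p)=\varphi_0(\xi)+|p-Y(\xi)|^2$$
form an efficient family. At a $2\epsilon$-balanced point we have $|p-Y(\xi)|_\infty\le\epsilon$, so $\xi$ is $\mathsf M\epsilon$-balanced for $\varphi_0$. Choose $\epsilon\le1/100$ with $\mathsf M\epsilon\le\epsilon_0/2$, and apply Proposition 10 with $U=0$.

Suppose we know, to within $1/100$, the gains of a point with $|\nabla J|_\infty\le\eta'$. Then we know every angle $2^j\xi_i$ modulo $2\pi$ to within $1/4$. As in phase estimation (Kitaev, 1995), the estimate for $j$ selects the correct branch for $j+1$. We recover $\xi$ to within $2^{-k}$, and hence a solution of the quadratic problem. This proves the second claim.

For the first claim, take $B=2+\max_j(|\alpha_j|+|\beta_j|)$ and a sufficiently small $\eta\le\eta'$. Since $|\bar b_j|\le B-2$, formula (4) excludes solutions with $|b_j|=B$. Thus $|\nabla_bJ|_\infty\le\eta$, and (4) and (8) exclude $|a_i|=B$. Every solution of Stationary-LQ therefore has $|\nabla J|_\infty\le\eta'$ and can be decoded as above. ∎

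## Appendix D. Proof of Theorem 5

In this appendix, $\mathsf M$ depends only on the given line.

### D.1 A valley along the line

Define a path $\pi:\mathbb R\to[0,1]^{2n}$ by
$$\pi(2i)=(\sigma_i,\sigma_i),\qquad \pi(2i+1)=(\sigma_i,\sigma_{i+1}).$$
Interpolate between consecutive integers with the step function $\theta$, and keep $\pi$ constant outside $[0,2T]$. Put
$$t^\star=2T+2,\qquad \Lambda=8t^\star,\qquad D(t)=1+2(t^\star+2)(t+\Lambda).$$
For $(t,q)\in\Lambda\Omega_{2n+1}$, let $\varrho=|q-\pi(t)|^2$ and
$$H(t,q)=(t+2)^2+(-t)_+^4\,\varrho-D(t)\,(1-9\varrho)_+^4 .$$
Set $\varphi_0(\xi)=H(\Lambda\xi)$ and $\xi^\star=(t^\star,\sigma_T,\sigma_T)/\Lambda$.

This family is efficient. For $t\le0$ the path is known. For $t>0$, one block of $\pi(t)$ equals some $\sigma_i$, with the block and the index determined by $t$. Round that block of $q$ to a binary string and apply $\mathsf{Test}$. If the test fails, then $\varrho\ge1/4$, and $H=(t+2)^2$ nearby. If it succeeds, $\mathsf{Next}$ and $\mathsf{Prev}$ determine the path near $t$.

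**Lemma 11.** *For sufficiently small $\epsilon_1$, every $\epsilon_1$-balanced point of $\varphi_0$ is within $\mathsf M\epsilon_1$ of $\xi^\star$, and $\nabla^2\varphi_0\succeq I$ there.*

*Proof.* We have $\nabla_qH=2S\,(q-\pi(t))$, where
$$S=(-t)_+^4+36D(t)(1-9\varrho)_+^3\ge0 .$$
If $|q_i|>\Lambda/2$, this derivative is zero or has the sign of $q_i$. Balance therefore gives $|\nabla_qH|_\infty\le\epsilon_1$, and so $S\sqrt\varrho\le n\epsilon_1$. Moreover,
$$\partial_tH=2(t+2)-4(-t)_+^3\varrho-2(t^\star+2)(1-9\varrho)_+^4-\nabla_qH^{\mathsf T}\pi'(t).$$

Suppose $\varrho\ge1/36$. Then $S\le6n\epsilon_1$, so both $(-t)_+$ and $(1-9\varrho)_+$ are small. For sufficiently small $\epsilon_1$ we get $t\ge-1$ and $\partial_tH\ge1$, which contradicts balance.

Thus $\varrho<1/36$. Then $S\ge1$, so $\sqrt\varrho\le n\epsilon_1$ and $|\partial_tH-2(t-t^\star)|\le\mathsf M\epsilon_1$. Balance forces $|t-t^\star|\le\mathsf M\epsilon_1$.

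The path is constant near $t^\star$, and the Hessian of $H$ at $\Lambda\xi^\star$ is $\mathrm{blkdg}(2,72D(t^\star)I)$. The moderate $C^3$ bound gives the last claim. ∎

### D.2 A hole at the certificate

Write $\mathsf{Test}(T,\cdot)$ as a NAND circuit with $r$ wires, including its inputs. It has exactly one accepting wire assignment $o^\star\in\{0,1\}^r$, whose input part is $\sigma_T$. Define
$$V_0(o)=\sum_i(o_i^2-o_i)^2+\sum_{l=\mathrm{NAND}(i,j)}(o_l-1+o_io_j)^2+(o_{\rm out}-1)^2 .$$

Every $o$ is within $2\sqrt{V_0(o)}$ of a binary vector. If $V_0(o)$ is below a small absolute constant, the residuals at that vector are integers of modulus less than one. The vector is then $o^\star$. Also $\nabla^2V_0(o^\star)\succeq2I$, and the Hessian is $Cr$-Lipschitz nearby. Hence $V_0$ is convex on a ball of radius $1/(Cr)$ around $o^\star$.

Put $p^\star=o^\star/4$ and $V(p)=V_0(4p)/(Cr)$, with $C$ large enough that $0\le V\le1/4$ on $\Omega_r$. There is an inverse-polynomial $v\in(0,1/16)$ such that $V(p)\le3v$ implies
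$$\nabla V(p)^{\mathsf T}(p-p^\star)\ge0,\qquad \nabla^2V(p)\succeq0,\qquad |p-p^\star|_\infty<1/8. \tag{10}$$

Let $\chi(\xi)=\theta(t-2T)\,\theta(2-18\varrho)$. It equals one near $\xi^\star$. Wherever it is nonzero, rounding $q$ reveals $\sigma_T$ and hence $p^\star$. Therefore
$$\varphi(\xi,p,s)=\varphi_0(\xi)+\tau\big(|p|^2-2\chi(\xi)\,p^{\mathsf T}p^\star\big)$$
is an efficient family. It does not depend on the scalar $s$.

We choose the parameters in the following order.

1. Choose $\epsilon_1$ so that Lemma 11 applies and places each $\epsilon_1$-balanced point in the interior of $\{\chi=1\}\cap\frac12\Omega_{2n+1}$.
2. Choose $\tau\in(0,1)$ so that $|\nabla_\xi\varphi-\nabla\varphi_0|_\infty\le\epsilon_1/2$.
3. Choose $\epsilon\le\min(\epsilon_1,v)/4$ sufficiently small for the estimates below, and let $\mu$ be given by Proposition 10.
4. Set $k=\lceil\log_2(1/\mu)\rceil$ and $\gamma=v^2/(2k)$.

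Apply Proposition 10 with the coarse function
$$U(p,s)=(s-V(p))^2+\psi(s),\qquad \psi(s)=-\frac{\gamma}{1+(s/v)^{2k}} .$$
Its weight is polynomial, so $\kappa$, $1/\lambda$ and $1/\gamma$ are polynomially bounded. Direct differentiation, together with $4^{-k}\le\mu\epsilon$, gives
$$s\psi'(s)\ge0,\qquad |\psi'|\le v,\qquad \psi''\ge0\ \text{ for }|s|\le v/2,\qquad \psi'\le\mu\epsilon\ \text{ for }s\ge2v. \tag{11}$$

### D.3 There is only one stationary point

Let $(\xi,p,s)$ be a stationary point of $\Psi$ in the cube.

*The variable $\xi$.* Since $U$ does not involve $\xi$, this block is $\epsilon_1$-balanced for $\varphi_0$. Thus $|\xi|_\infty<1/2$, $\chi=1$ nearby, and $\nabla^2\varphi_0(\xi)\succeq I$.

*The variable $s$.* Suppose $|s|>1/2$. Then $2(s-V)$, $\psi'(s)$ and $\omega'(s)$ all have the sign of $s$, and the first has modulus above $1/2$. This contradicts stationarity, because $|\mu\,\partial_s\tilde\varphi|\le\mu\epsilon$. Hence $|s|\le1/2$. With $\vartheta=2(V(p)-s)$, the equation for $s$ gives
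$$|\vartheta-\psi'(s)|\le2\mu\epsilon .$$
Considering the cases $s\ge0$ and $s<0$ in (11), we obtain
$$\vartheta\ge-2\mu\epsilon,\qquad |s|\le V(p)+\mu\epsilon. \tag{12}$$
Also $|s-V(p)|\le v$. If $V(p)>3v$, it follows that $s>2v$, and so $|\vartheta|\le3\mu\epsilon$.

*The variable $p$.* The equations for $p$ give
$$\big|\vartheta\,\partial_iV(p)+2\mu\tau(p_i-p_i^\star)+\omega'(p_i)/\lambda\big|\le\mu\epsilon .$$
Multiply by $p_i-p_i^\star$ and sum over $i$.

The first term contributes at least $-\mathsf M\mu\epsilon$. For $V(p)\le3v$ this follows from (10) and (12). For $V(p)>3v$ it follows from $|\vartheta|\le3\mu\epsilon$. Each wall term is nonnegative if $|p_i|>1/2$, and is at least $-\mu\epsilon$ otherwise. Therefore
$$|p-p^\star|^2\le\mathsf M\epsilon/\tau .$$
For sufficiently small $\epsilon$ we have $V(p)\le v/4$. Thus (10) holds, and $|s|\le v/2$ by (12).

*The Hessian.* All coordinates now lie in $[-1/2,1/2]$, where the walls are negligible. We have $\psi''(s)\ge0$ and $\vartheta\nabla^2V\succeq-\mathsf M\mu\epsilon I$. In a direction $\Delta=(\dot\xi,\dot p,\dot s)$, the Hessian of $\Psi/\lambda$ is therefore at least
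$$2\big(\dot s-\nabla V^{\mathsf T}\dot p\big)^2+\mu|\dot\xi|^2+2\mu\tau|\dot p|^2-\mathsf M\mu\epsilon|\Delta|^2\ \ge\ \mu\Big(\frac{\tau}{\mathsf M}-\mathsf M\epsilon\Big)|\Delta|^2 .$$
The last coefficient is positive for sufficiently small $\epsilon$.

By statements 1 and 2 of Theorem 3, which Proposition 10 provides, the Hessian of $J$ is positive definite at every stationary point. Lemma 2 and the coercivity of (2) now give statements 1 and 2 of Theorem 5.

### D.4 The gap

Omit the additive constant in (5). Evaluating at $(0,p^\star,0)$ gives
$$J^\star/\lambda\le-\gamma+\mathsf M\mu .$$

Take any policy $z$, and let $(\xi,p,s)$ be its landscape coordinates after clipping to $[-1,1]$. Proposition 10(a) and $\omega\ge0$ give
$$J(z)/\lambda\ge U(p,s)-\mathsf M\mu .$$

Suppose $V(p)>3v$. If $s<2v$, then $U\ge v^2-\gamma\ge0$. If $s\ge2v$, then $U\ge-\gamma/4$. Since $\mu\le\epsilon$ and $k=\lceil\log_2(1/\mu)\rceil$, a sufficiently small $\epsilon$ ensures $\mathsf M\mu<\gamma/8$. In both cases
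$$J(z)-J^\star>\lambda\gamma/2 .$$

Consequently, $J(z)\le J^\star+\lambda\gamma/2$ implies $V(p)\le3v$. By (10), comparing the entries of $p$ with $1/8$ then gives $o^\star$, and in particular $\sigma_T$. Clipping does not affect these comparisons.

Finally, multiply all $M_t$ and $R_t$ by the polynomially bounded number $2/(\lambda\gamma)$. This preserves statements 1 and 2 and the polynomial conditioning, and it gives statement 3. ∎
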